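\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\Ent}{\mathcal{H}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

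\title{Dimension-free bounds for the transition density\\ of interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint transition density of $N$ diffusions in $\R^d$ whose drift and diffusion coefficients both depend on the empirical measure. We compare it pointwise with a product of one-particle kernels selected by a variational formula. For short times $t$ the ratio is $1+O(\sqrt t)$ uniformly in $N$, and it is $1+O(t)$ when only the drift interacts. The endpoints need only satisfy an empirical moment bound. For arbitrary times the ratio lies between a constant and a power of $N$. This power cannot be removed, although it is absent at typical endpoints. As a consequence, the log-likelihood of a discretely observed system with drift interaction is determined up to an error that is bounded uniformly in the parameter, the number of particles and the number of observations. The main tool is a relative entropy inequality for bridges that runs forward from one endpoint and backward from the other.
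\end{abstract}

\section{Introduction}

Diffusions that interact through their empirical measure are a standard model in physics, biology and economics, and their statistical theory has developed quickly; see for example \cite{AHPP,DH,HP}. This paper is concerned with the system
\begin{equation}\label{model}
dX^i_t=b\big(X^i_t,\mu^N_t(\phi)\big)\,dt+a\big(X^i_t,\mu^N_t(\phi)\big)\,dW^i_t,\qquad i=1,\dots,N,\quad t\in[0,T].
\end{equation}
The $W^i$ are independent $d$-dimensional Brownian motions, and $\mu^N_t(\phi)=N^{-1}\sum_j\phi(X^j_t)$ for a map $\phi$ with values in a Hilbert space $\HH$. Since $\HH$ may have infinite dimension, this includes smooth pair interactions and nonlinear functions of them.

Our object is the transition density $\p(t,\x,\y)$ of the whole system on $(\R^d)^N$, which determines the likelihood of discrete observations. Heidari and Podolskij \cite{HP} proved local asymptotic normality for independent copies of a McKean--Vlasov diffusion. Following Gobet \cite{Go}, they relied on two-sided bounds for a $d$-dimensional density. In \cite[Remark 3.3]{HP} they single out the lack of such bounds in dimension $dN$ as a central obstacle for particle systems. Gaussian bounds give little information here. Even for independent particles their constants are exponential in $N$, so they locate $\log\p$ only up to an error of order $N$.

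We prove bounds whose constants do not depend on $N$. The Gaussian kernel is replaced by
\[
\q(t,\x,\y)=\sup_m\,\inf_v\ \prod_{i=1}^N k^{m,v}(0,x_i;t,y_i).
\]
Here $k^{m,v}$ is the kernel of a single particle for which $\mu^N_s(\phi)$ is frozen along a path $m_s$, with the added potential $\langle v_s,\phi-m_s\rangle$. Under a moment condition on the endpoints we show that
\[
e^{-C\sqrt t}\le \p/\q\le e^{C\sqrt t}\quad(t\le t_0),\qquad\qquad C^{-1}\le \p/\q\le (2N)^C\quad(t\le T),
\]
with $C$ and $t_0$ independent of $N$. No convexity or smallness of the interaction is assumed, and no relation between $N$ and $t$. An example shows that a power of $N$ is necessary in the second bound.

Earlier results describe $\p$ in weaker senses. Large deviation principles \cite{DG,BDF} give probabilities up to a factor $e^{o(N)}$, and the associated variational problem is the mean-field Schr\"odinger problem of \cite{BCGL}. Errors of order one in the logarithm are known for smooth exponential functionals and for control problems, when the diffusion coefficient is constant and the optimisers are nondegenerate \cite{BB,CJMS}. The entropy method of Jabin and Wang \cite{JW} compares the $N$-particle law with a product in an integrated sense, and Duerinckx and Jabin \cite{DJ} find the limit in law of the likelihood ratio for kinetic systems. Pointwise bounds for attractive logarithmic interactions are given in \cite{BKM} and, with constants independent of $N$, for marginals of a fixed number of particles in \cite{HK}. We know of no earlier pointwise estimate of the full density with constants independent of $N$ for a general class of interactions.

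There are two main difficulties. When $a$ depends on the empirical measure, the law of \eqref{model} is in general singular with respect to the law of independent particles, so Girsanov's theorem does not relate the two. Moreover, fixing both endpoints makes the error terms singular at times $0$ and $t$. We compare the bridge with a product separately before and after an intermediate time. Adding the two comparisons produces the relative entropy at that time, which in turn controls the error terms. This last step is in the spirit of \cite{JW}. The argument also borrows from F\"ollmer's use of time reversal \cite{Fo} and from guided proposals for diffusion bridges \cite{DeHu,SMZ}. For long times we condition on finitely many linear statistics, an idea familiar from Gibbs measures of low complexity \cite{El,Au}.

Section \ref{sec2} contains the notation, the assumptions and the classical facts that we use. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}.

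\section{Notation and assumptions}\label{sec2}

\subsection{Notation}

We write $|\cdot|$ for Euclidean norms, $|u|_A^2=u^\top Au$ and $A:B=\tr(AB)$. The space $\HH$ is real and separable, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The integral of $g$ against a measure or density $\rho$ is $\rho[g]$, and $\Ent(\cdot|\cdot)$ is the relative entropy. Put $A=aa^\top$. For $\z=(z_1,\dots,z_N)\in(\R^d)^N$ let
\[
\phi_N(\z)=\frac1N\sum_i\phi(z_i),\qquad A_i=A(z_i,\phi_N(\z)),\qquad b_i=b(z_i,\phi_N(\z)).
\]
With $\bA=\operatorname{diag}(A_i)$ and $\bb=(b_i)$, the generator of $\X=(X^1,\dots,X^N)$ is $\bL=\frac12\bA:\nabla^2+\bb\cdot\nabla$. Its formal adjoint is $\bL^*$, and $\P_\x$ is the law of $\X$ started at $\x$.

Constants $C$ may change between occurrences. They depend on $d$, $T$, $\phi$, the bounds in the assumptions, and the numbers $K$ and $L$ introduced in Section \ref{sec3}. They never depend on $N$, $t$, $\x$, $\y$. Dependence on the further number $M$ is always displayed, as in $C_M$ or $O_M(\cdot)$.

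\subsection{Model assumptions}

\begin{itemize}
\item[(A1)] The maps $\phi:\R^d\to\HH$, $b:\R^d\times\HH\to\R^d$ and $a:\R^d\times\HH\to\R^{d\times d}$ are bounded and have bounded Fr\'echet derivatives of all orders.
\item[(A2)] There is $\lambda\ge1$ such that $\lambda^{-1}\mathbb I_d\le A\le\lambda\mathbb I_d$.
\end{itemize}

For example, let $g(x)=\int e^{\mathrm iu\cdot x}\nu(du)$, where $|\nu|$ has moments of all orders. This covers Schwartz kernels and smooth periodic kernels. With $\HH=L^2(|\nu|;\mathbb C)$ and $\phi(z)(u)=e^{-\mathrm iu\cdot z}$, the convolution $g*\mu(x)$ is linear in $\mu(\phi)$. After a cutoff outside a ball of $\HH$, which does not affect \eqref{model}, any $C_b^\infty$ function of $(x,g*\mu(x))$ satisfies (A1).

These conditions ask for more smoothness than those of \cite{HP}, but they allow $a$ to depend on the measure. We speak of \emph{drift interaction} when $a$ does not depend on its second argument, as in \cite{HP}, and we put
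\[
\omega(t)=t\quad\text{for drift interaction},\qquad \omega(t)=\sqrt t\quad\text{otherwise}.
\]
Assumptions (A1) and (A2) are in force throughout.

\subsection{Basic facts on kernels, entropy and concentration}

\begin{itemize}
\item[(F1)] \emph{Parabolic kernels} (\cite[Chapters 1 and 9]{Fr}, \cite{Ar}). Let $\mathcal L_s$ be a uniformly elliptic second order operator on $\R^{\bar d}$, possibly with a potential. Suppose that its coefficients are continuous, that they and all their space derivatives are bounded, and that the diffusion matrix is H\"older continuous in time. Then $\partial_s+\mathcal L_s$ has a fundamental solution $k(r,z;s,z')$, which is smooth in space. With $\tau=s-r$ and $Z=|z-z'|/\sqrt\tau$,
\[
\tau^{\bar d/2}k\ge C^{-1}e^{-CZ^2},\qquad \tau^{(\bar d+j)/2}|\nabla^jk|\le Ce^{-Z^2/C}\quad(j=0,1,2).
\]
Here $\nabla$ acts on either $z$ or $z'$, and $C$ depends only on $\bar d$, $T$ and the stated bounds. Within a class with uniform bounds, $k$ is continuous under uniform convergence of the coefficients. As $\tau\to0$ with $Z$ bounded, $k$ is equivalent to the Gaussian kernel whose diffusion matrix is frozen at either endpoint.
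\item[(F2)] \emph{Nash's inequality} (\cite[Section 6.2]{BGL}). On $\R^{\bar d}$, $\ \|u\|_{L^2}^{2+4/\bar d}\le\frac{2}{\pi e\bar d}\|\nabla u\|_{L^2}^2\|u\|_{L^1}^{4/\bar d}$.
\item[(F3)] \emph{Entropy inequality.} For probability measures, $\nu[g]\le\Ent(\nu|\mu)+\log\mu[e^g]$.
\item[(F4)] \emph{Girsanov's theorem under finite entropy} (\cite{Le}). Let $P$ be the unique law on $[0,r]$ of a diffusion with drift $\bb$ and diffusion matrix $\bA$, started at a point. If $\Ent(R|P)<\infty$, then under $R$ the process has drift $\bb+\bA\alpha$ for an adapted $\alpha$, and $\Ent(R|P)=\frac12\E_R\int_0^r|\alpha_s|_\bA^2ds$.
\item[(F5)] \emph{Concentration} (\cite[Theorems 3.3 and 3.5]{Pi}). Let $\zeta_1,\dots,\zeta_N$ be independent, centred and $\HH$-valued. If $\|\zeta_i\|\le c_i$, then $\P(\|\sum\zeta_i\|\ge u)\le2\exp(-u^2/(2\sum c_i^2))$. If instead $\E e^{\|\zeta_i\|/c}\le2$, this probability is at most $2\exp(-\min(u^2/N,u)/C_c)$.
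\end{itemize}

\section{Main results}\label{sec3}

We first record Gaussian bounds with explicit dependence on $N$. They serve as a priori estimates.

\begin{proposition}\label{crude}
For all $N\ge1$, $t\in(0,T]$ and $\x,\y\in(\R^d)^N$,
\[
C^{-N}t^{-dN/2}e^{-C|\x-\y|^2/t}\le\p(t,\x,\y)\le C^Nt^{-dN/2}e^{-|\x-\y|^2/(Ct)}.
\]
\end{proposition}

Now fix $t$, $\x$ and $\y$. Let $\mathcal M_L$ be the set of absolutely continuous paths $m:[0,t]\to\HH$ with
\[
m_0=\phi_N(\x),\qquad m_t=\phi_N(\y),\qquad\int_0^t(1-s/t)^{1/2}\|\dot m_s\|^2ds\le L^2 .
\]
For $M\ge1$, let $\mathcal V_M$ be the set of continuous paths $v:[0,t]\to\HH$ with $\int_0^t\|v_s\|ds\le M$. Put $\mathcal M=\bigcup_L\mathcal M_L$ and $\mathcal V=\bigcup_M\mathcal V_M$. We denote by $k^{m,v}$ the fundamental solution on $\R^d$ associated with
\[
\mathcal L_s=\tfrac12A(z,m_s):\nabla^2+b(z,m_s)\cdot\nabla+U_s(z),\qquad U_s(z)=\langle v_s,\phi(z)-m_s\rangle,
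\]
and we define
\begin{equation}\label{defq}
\Phi(m,v)=\frac1N\sum_{i=1}^N\log k^{m,v}(0,x_i;t,y_i),\qquad \q(t,\x,\y)=\sup_{m\in\mathcal M}\inf_{v\in\mathcal V}e^{N\Phi(m,v)}.
\end{equation}
The corresponding one-particle bridges have the marginal densities
\[
\rho_{i,s}=\frac{f_i(s,\cdot)\,h_i(s,\cdot)}{k^{m,v}(0,x_i;t,y_i)},\qquad f_i(s,z)=k^{m,v}(0,x_i;s,z),\qquad h_i(s,z)=k^{m,v}(s,z;t,y_i).
\]
We write $\brho_s$, $\bff$, $\bh$ for their tensor products over $i$. The law of the bridge of \eqref{model} from $(0,\x)$ to $(t,\y)$ is $P$, with marginals $P_s$. Finally, let
\[
\mathcal D_K(t)=\Big\{(\x,\y):\ \frac1N\sum_{i=1}^N\big(|x_i|^2+\kappa_i^2\big)\le K\Big\},\qquad\kappa_i=1+\frac{|y_i-x_i|^2}{t}.
\]
Only an average is constrained. Individual particles may travel far, and $\y$ need not be typical for the dynamics.

\begin{theorem}\label{main}
For every $K$ there are $C<\infty$ and $t_0>0$ such that the following holds for all $N\ge1$ and $t\in(0,T]$.
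\begin{itemize}
\item[(i)] If $t\le t_0$ and $(\x,\y)\in\mathcal D_K(t)$, then
\[
e^{-C\omega(t)}\,\q(t,\x,\y)\le\p(t,\x,\y)\le e^{C\omega(t)}\,\q(t,\x,\y).
\]
Moreover, there is a pair $(m,v)$ with $|\log\p-N\Phi(m,v)|+\sup_{0<s<t}\Ent(P_s|\brho_s)\le C\omega(t)$.
\item[(ii)] For every $t\le T$ and $(\x,\y)\in\mathcal D_K(t)$,
\[
e^{-C\omega(t)}\,\q(t,\x,\y)\le\p(t,\x,\y)\le(2N)^C\,\q(t,\x,\y).
\]
\item[(iii)] For every $t\le T$ and every $\x$,
\[
\E_\x\Big[\Big|\log\frac{\p}{\q}(t,\x,\X_t)\Big|\,\mathbf 1_{\{(\x,\X_t)\in\mathcal D_K(t)\}}\Big]\le C.
\]
\end{itemize}
\end{theorem}

By (iii), a growing factor in (ii) can only come from atypical endpoints. The next result shows that it does occur, so the restriction on $t$ in (i) is necessary.

\begin{proposition}\label{sharp}
Let $d\ge2$ and $T=1$. There is a model satisfying (A1) and (A2), with $a=\mathbb I_d$, such that $\p(1,0,0)\ge C^{-1}N^{(d-1)/2}\,\q(1,0,0)$ for all $N$.
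\end{proposition}

\begin{remark}[The variational formula]
The quantity $N^{-1}\log\q$ depends only on $t$ and $\pi=N^{-1}\sum_i\delta_{(x_i,y_i)}$. Repeating each pair $(x_i,y_i)$ many times and applying (ii), one sees that $\q$ is the only expression of the form $e^{N\Psi(t,\pi)}$ that approximates $\p$ up to a factor $e^{o(N)}$. Formally, a saddle point in \eqref{defq} solves
\[
m_s=\frac1N\sum_i\rho_{i,s}[\phi],\qquad v_s=\frac1N\sum_i\rho_{i,s}\Big[\tfrac12\partial_mA(\cdot,m_s):\frac{\nabla^2h_i}{h_i}+\partial_mb(\cdot,m_s)\cdot\frac{\nabla h_i}{h_i}\Big].
\]
Thus the potential records how much one particle helps the others to reach their endpoints. The proofs do not use these equations.
\end{remark}

We turn to the likelihood. Let $(a_\theta,b_\theta)_{\theta\in\Theta}$ be any family, parametric or not, that satisfies (A1) and (A2) with the same $\phi$ and the same bounds. The system is observed at the times $t_j=j\Delta_n$, where $\Delta_n=T/n$. Put
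\[
\Lambda(\theta)=\sum_{j=1}^n\log\p^\theta(\Delta_n,\X_{t_{j-1}},\X_{t_j}),\qquad\widetilde\Lambda(\theta)=\sum_{j=1}^n\log\q^\theta(\Delta_n,\X_{t_{j-1}},\X_{t_j}).
\]

\begin{corollary}\label{lik}
Suppose that the data are generated by some $\theta^0\in\Theta$, with independent initial positions drawn from a sub-Gaussian law $\mu_0$. There are $C$ and $t_0>0$, which may depend on $\mu_0$, such that outside an event of probability at most $Cne^{-\sqrt N/C}$,
\[
\sup_{\theta\in\Theta}|\Lambda(\theta)-\widetilde\Lambda(\theta)|\le
\begin{cases}
C&\text{if }\Delta_n\le t_0,\text{ for drift interaction},\\
C\sqrt n&\text{if }\Delta_n\le t_0,\\
Cn\log(2N)&\text{for every }\Delta_n.
\end{cases}
\]
\end{corollary}

The first case is the sampling problem of \cite[Remark 3.3]{HP}. There the likelihood of all $Nn$ observations is given, up to a bounded factor and on the whole parameter space, by kernels in dimension $d$. In particular, for any prior the two posterior distributions have mutually bounded densities. This is a global statement with a bounded error. It does not by itself give local asymptotic normality, which requires a vanishing error in local neighbourhoods.

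\section{Proofs}\label{sec4}

\subsection{Preliminary results}

In this subsection $m\in\mathcal M_L$ and $v\in\mathcal V_M$, and the endpoints are arbitrary. By the Cauchy--Schwarz inequality,
\begin{equation}\label{holder}
\int_r^s\|\dot m_u\|du\le\sqrt2\,L\,t^{1/4}(s-r)^{1/4}.
\end{equation}
Hence (F1) applies to $k^{m,0}$ uniformly in $m\in\mathcal M_L$. The next lemma is a version of estimates of Sheu \cite{Sh} and Hamilton \cite{Ha} in which we track the dependence on $M$.

\begin{lemma}\label{one}
Let $k=k^{m,v}(r,z;s,z')$, and let $\tau$, $Z$, $\nabla$ be as in (F1). Then
\[
e^{-C(M+Z^2)}\le\tau^{d/2}k\le e^{CM-Z^2/C},\qquad|\nabla\log k|\le C\frac{M+Z}{\sqrt\tau},\qquad\frac{|\nabla^2k|}{k}\le C_M\frac{1+Z^2}{\tau}.
\]
\end{lemma}

\begin{proof}
The first bound follows from (F1) for $v=0$ and the Feynman--Kac formula. It suffices to treat derivatives in $z$. Indeed, after time reversal the adjoint operator has the same form, with an additional bounded smooth potential.

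Let $r'=r+\tau/2$ and $0<\varepsilon\le\tau^{-d/2}$. Let $u$ solve the backward equation on $[r,r']$ with $u(r',\cdot)=k^{m,v}(r',\cdot\,;s,z')+\varepsilon$. Then $p=\nabla\log u$ and its space derivatives are bounded. Let $\mathcal G$ be the time derivative plus $\frac12A:\nabla^2+(b+Ap)\cdot\nabla$. We have
\[
\mathcal G\log u=\tfrac12|p|_A^2-U,\qquad\mathcal Gp_l=-\tfrac12\partial_lA:\nabla p-\partial_lb\cdot p-\tfrac12p^\top\partial_lA\,p-\partial_lU .
\]
In $\mathcal G|p|_A^2$ the two cubic terms $\pm\sum_l(Ap)_l\,p^\top\partial_lA\,p$ cancel. The terms of size $|p||\nabla p|$ are absorbed by $\tr(A\nabla p\,A\nabla p)\ge\lambda^{-2}|\nabla p|^2$. Therefore
\[
\mathcal G|p|_A^2\ge-C(1+\|\dot m\|)|p|_A^2-C(1+\|v\|)|p|_A .
\]
Let $\gamma(\cdot)$ be the expectation of $|p|_A^2$ along the $\mathcal G$-diffusion started at $(r,z)$. Gronwall's lemma for $\sqrt{1+\gamma}$ and \eqref{holder} give $\gamma(r)\le C(\gamma(r'')+M^2)$ for all $r''\in[r,r']$. The equation for $\log u$ and the first bound of the lemma give $\int_r^{r'}\gamma\le C(M+Z^2)$. Averaging over $r''$ and letting $\varepsilon\to0$ proves the gradient bound.

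Conjugation by $\exp(\int_0^sU_{s'}ds')$ turns $\partial_s+\mathcal L_s$ into an operator whose coefficients are bounded in terms of $M$. So the bounds of (F1) hold for $k^{m,v}$ with a constant $C_M$. Now let $u=k^{m,v}(\cdot,\cdot\,;s,z')$ and $\delta=\varepsilon^2\tau/(1+Z^2)$, with $\varepsilon\le1/2$. The gradient bound gives
\[
|\log u(r+\delta,z'')-\log u(r+\delta,z)|\le C_M\,\varepsilon\,(1+|z''-z|^2/\delta).
\]
Choose $\varepsilon$ small in terms of $M$, and insert this into $u(r,z)=\int k^{m,v}(r,z;r+\delta,z'')u(r+\delta,z'')dz''$. We obtain $|\nabla^2u(r,z)|\le C_M\delta^{-1}u(r+\delta,z)$ and $u(r,z)\ge C_M^{-1}u(r+\delta,z)$, which proves the last bound.
\end{proof}

For $0<s<t$ we use the notation
\[
\sigma^2=\sigma_s^2=\frac{s(t-s)}{t},\qquad Z_i^2=1+\frac{|z_i-x_i|^2}{s}+\frac{|z_i-y_i|^2}{t-s},\qquad S=\sum_iZ_i^2\ge N,\qquad\xi=\phi_N(\z)-m_s .
\]
Note that $\sigma^2\le\min(s,t-s)\le2\sigma^2$ and $\int_0^tds/\sigma_s=\pi\sqrt t$. Lemma \ref{one} gives $\rho_{i,s}\le\sigma^{-d}e^{C(M+\kappa_i)-Z_i^2/C}$, and so
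\begin{equation}\label{mom}
\rho_{i,s}\big[e^{Z_i^2/C}\big]\le e^{C(M+\kappa_i)},\qquad\rho_{i,s}[Z_i^4]\le C(M+\kappa_i)^2 .
\end{equation}
Let $\z^*=\x$ if $s\le t/2$ and $\z^*=\y$ otherwise. Then
\begin{equation}\label{near}
\|\phi(z_i)-\phi(z_i^*)\|\le C\sigma Z_i,\qquad\|\phi_N(\z)-\phi_N(\z^*)\|\le C\sigma\sqrt{S/N},\qquad\|\xi\|\le C\sqrt{\sigma S/N},
\end{equation}
where the last bound uses \eqref{holder}.

The products $\bh$ and $\bff$ solve the Kolmogorov equations of the system up to residuals. With $\tilde A_i=A_i-A(z_i,m_s)$ and $\tilde b_i=b_i-b(z_i,m_s)$, these are
\begin{align*}
\Gamma&:=\frac{(\partial_s+\bL)\bh}{\bh}=\sum_i\frac{\frac12\tilde A_i:\nabla^2h_i+\tilde b_i\cdot\nabla h_i}{h_i}-N\langle v_s,\xi\rangle,\\
\Gamma^*&:=\frac{(-\partial_s+\bL^*)\bff}{\bff}=\sum_i\frac{\frac12\nabla_i^2:(\tilde A_if_i)-\dv_i(\tilde b_if_i)}{f_i}-N\langle v_s,\xi\rangle .
\end{align*}
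By Taylor's formula, $\tilde A_i$ and $\tilde b_i$ are bounded linear functions of $\xi$, with coefficients depending only on $(s,z_i)$, up to $O(\|\xi\|^2)$. The same holds for their first two derivatives in $z_i$, up to a further $O(1/N)$ that comes from differentiating $\phi_N$. By Lemma \ref{one}, each of $\Gamma$ and $\Gamma^*$ therefore has the form
\begin{equation}\label{form}
\Big\langle\xi,\sum_iY_i(s,z_i)-Nv_s\Big\rangle+O_M\Big(\frac{\|\xi\|^2S}{\sigma^2}+\frac{S}{N\sigma}\Big),\qquad\|Y_i\|\le C_M\frac{Z_i^2}{\sigma^2}.
\end{equation}
For drift interaction $\tilde A_i=0$, and both bounds in \eqref{form} gain a factor $\sigma$.

Finally, let $F(s,\z)=\p(s,\x,\z)$ and $G(s,\z)=\p(t-s,\z,\y)$, and put
\[
w=\log(G/\bh),\qquad w^*=\log(F/\bff),\qquad\ell=w(0,\x)=\log\p(t,\x,\y)-N\Phi(m,v).
\]
The proof of Lemma \ref{one} applies to $\p$, with constants that depend on $N$. We use this only to justify It\^o's formula and integrations by parts. The endpoint conditions on $m$ make the two frozen diffusion matrices agree at $(t,\y)$ and at $(0,\x)$. So (F1) gives, for fixed $N$ and locally uniformly in $\mathbf u$,
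\begin{equation}\label{ends}
\lim_{s\uparrow t}w(s,\y+\sqrt{t-s}\,\mathbf u)=0,\qquad\lim_{s\downarrow0}w^*(s,\x+\sqrt s\,\mathbf u)=0 .
\end{equation}
For fixed $N$, $m$ and $v$ we also have $|w|+|w^*|=O(S)$ and, by \eqref{near} and \eqref{form}, $|\Gamma|+|\Gamma^*|=O(S^2\sigma^{-3/2})$. The factor $\sigma^{-3/2}$ is integrable on $(0,t)$.

\begin{lemma}\label{ident}
Let $\beta=(\beta_i)$, where $\beta_i=\frac12\dv_i\tilde A_i+\frac12\tilde A_i(\nabla\log f_i-\nabla\log h_i)-\tilde b_i$. Then
\[
\ell=\mathcal R+\int_0^t\brho_s\big[\Gamma-\tfrac12|\beta|^2_{\bA^{-1}}\big]ds,\qquad\mathcal R:=\frac12\int_0^t\brho_s\big[|\nabla w-\bA^{-1}\beta|_\bA^2\big]ds\ge0 .
\]
\end{lemma}

\begin{proof}
Since $(\partial_s+\bL)G=0$, we have $(\partial_s+\bL+\bA\nabla\log\bh\cdot\nabla)w=-\frac12|\nabla w|_\bA^2-\Gamma$. The densities $\brho_s$ are the marginals of independent diffusions with matrices $A(\cdot,m_s)$ and drifts $b(\cdot,m_s)+A(\cdot,m_s)\nabla\log h_i$. Hence
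\begin{align*}
\frac{d}{ds}\brho_s[w]&=-\brho_s\Big[\sum_i\Big(\tfrac12\tilde A_i:\nabla_i^2w+(\tilde b_i+\tilde A_i\nabla\log h_i)\cdot\nabla_iw\Big)+\tfrac12|\nabla w|_\bA^2+\Gamma\Big]\\
&=\brho_s\big[\beta\cdot\nabla w-\tfrac12|\nabla w|_\bA^2-\Gamma\big],
\end{align*}
by integration by parts. Now complete the square and integrate over $(0,t)$. The boundary term at $0$ is $\ell$. The one at $t$ vanishes by \eqref{ends} and \eqref{mom}.
\end{proof}

\subsection{Proof of Proposition \ref{crude}}

For the upper bound we follow Nash \cite{Na}. Let $\bar d=dN$ and write $\bL=\frac12\dv(\bA\nabla)+\mathbf c\cdot\nabla$, where $|\dv\mathbf c|\le CN$. Both $\bL$ and $\bL^*$ are diffusion generators with a drift of squared norm at most $CN$, plus a potential bounded by $CN$. A continuous martingale $\mathcal N$ with bracket at most $\lambda t\,\mathbb I$ satisfies $\E e^{u\cdot\mathcal N_t}\le e^{\lambda t|u|^2/2}$. Integrating over a Gaussian $u$ gives $\E e^{|\mathcal N_t|^2/(4\lambda t)}\le2^{\bar d/2}$. Consequently
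\begin{equation}\label{tail}
\int\big(\p(t,\x,\z)+\p(t,\z,\x)\big)e^{|\z-\x|^2/(Ct)}d\z\le C^N .
\end{equation}
Let $u_s$ be $\p(s,\x,\cdot)$ or $\p(s,\cdot,\y)$, and let $e(s)=\|u_s\|_{L^2}^2$. By \eqref{tail} and (F2),
\[
e'\le-\lambda^{-1}\|\nabla u_s\|_{L^2}^2+CNe\le-C^{-1}\bar d\,e^{1+2/\bar d}+CNe .
\]
This yields $e(s)\le C^Ns^{-\bar d/2}$, and then $\p\le C^Nt^{-\bar d/2}$ by the Chapman--Kolmogorov equation at time $t/2$. In that equation the intermediate point is at distance at least $|\x-\y|/2$ from $\x$ or from $\y$. So \eqref{tail} supplies the Gaussian factor.

For the lower bound, suppose first that $|\x-\y|^2\le9Nt$. Take $m$ affine and $v=0$. Then $L\le C$ and $\|\xi\|\le C\sigma\sqrt{S/N}$, so $|\Gamma|+|\beta|^2\le CS^2/(N\sigma)$. By \eqref{mom}, $\brho_s[S^2]\le C(\sum_i\kappa_i)^2\le CN^2$. Lemma \ref{ident} gives $\ell\ge-CN$, and hence $\p\ge C^{-N}t^{-dN/2}$.

In general, let $j=\max(1,\lceil|\x-\y|^2/(Nt)\rceil)$. Chain $j$ such bounds through balls of radius $\sqrt{Nt/j}$ centred at equally spaced points of the segment $[\x,\y]$. Each ball has volume at least $C^{-N}(t/j)^{dN/2}$. We obtain $\p\ge C^{-Nj}t^{-dN/2}$, as required. \qed

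\subsection{Proof of Theorem \ref{main}}

From now on $(\x,\y)\in\mathcal D_K(t)$. We write $\p=\p(t,\x,\y)$, so that $\p\ge C^{-N}t^{-dN/2}$, and we put
\[
\Phi_M(m)=\inf_{v\in\mathcal V_M}\Phi(m,v).
\]

\subsubsection{The lower bound}

Let $\eta_s=\brho_s[\phi_N]-m_s$ be the mismatch between the product of bridges and the path $m$. We show that minimising over $v$ gains $M\|\eta\|_\infty$ per particle, while the mismatch costs only $C\log(2M)\|\eta\|_\infty$.

\begin{proposition}\label{lower}
For every $L$ there is $M_0(L)$ such that, for $M\ge M_0(L)$ and $m\in\mathcal M_L$,
\[
\log\p\ge N\Phi_M(m)-C_M\,\omega(t).
\]
More precisely, suppose that $N\Phi_M(m)\ge\log\p-N$. Then along any minimising sequence of $v\in\mathcal V_M$,
\begin{equation}\label{refined}
\ell\ge\mathcal R+\tfrac12MN\|\eta\|_\infty-C_M\,\omega(t)-o(1).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove \eqref{refined}.

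\emph{Step 1: expansion.} Put $g_i=1+|\nabla\log f_i|+|\nabla\log h_i|$ and $E_s=N^{-1}\sum_i\rho_{i,s}[g_i^2]$. Integration by parts gives
\[
\brho_s[\Gamma]+N\langle v_s,\eta_s\rangle=\sum_i\brho_s\Big[\big(\tilde b_i-\tfrac12\dv_i\tilde A_i-\tfrac12\tilde A_i\nabla\log f_i\big)\cdot\nabla\log h_i\Big].
\]
Also $|\beta|^2\le C\|\xi\|^2\sum_ig_i^2+C$. Expanding in $\xi$ as before, we obtain
\[
\brho_s\big[\Gamma-\tfrac12|\beta|_{\bA^{-1}}^2\big]\ge-N\langle v_s,\eta_s\rangle+\brho_s\Big[\sum_i\langle\xi,\hat Y_i(s,z_i)\rangle-C\|\xi\|^2\sum_ig_i^2-\frac CN\sum_ig_i\Big]-C,
\]
where $\|\hat Y_i\|\le C(1+|\nabla\log f_i|)|\nabla\log h_i|$. For drift interaction the last sum is absent and $\|\hat Y_i\|\le Cg_i$.

Write $\xi=\eta_s+\bar\zeta$, where $\bar\zeta$ is the average of the independent centred variables $\zeta_i=\phi(z_i)-\rho_{i,s}[\phi]$. By \eqref{mom}, \eqref{near} and Lemma \ref{one},
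\[
\rho_{i,s}[\|\zeta_i\|^4]\le C_M\sigma^4\kappa_i^2,\qquad\rho_{i,s}[g_i^4]\le C_M\sigma^{-4}\kappa_i^2,\qquad\brho_s[\|\bar\zeta\|^4]\le C_M\sigma^4N^{-2}.
\]
Hence $\brho_s[\|\bar\zeta\|^2\sum_ig_i^2]\le C_M$ and $N^{-1}\sum_i\rho_{i,s}[g_i]\le C_M/\sigma$. By independence, $\sum_i\brho_s[\langle\bar\zeta,\hat Y_i\rangle]=N^{-1}\sum_i\rho_{i,s}[\langle\zeta_i,\hat Y_i\rangle]$. This is $O_M(1/\sigma)$, and $O_M(1)$ for drift interaction. Lemma \ref{ident} now gives
\begin{equation}\label{step1}
\ell\ge\mathcal R-N\int_0^t\langle v_s,\eta_s\rangle ds-CN\|\eta\|_\infty\int_0^tQ_s\,ds-C_M\,\omega(t),
\end{equation}
where $Q_s=N^{-1}\sum_i\rho_{i,s}[\|\hat Y_i\|]+\|\eta_s\|E_s$.

\emph{Step 2: the cost of the mismatch.} We claim that
\begin{equation}\label{cost}
\int_0^tQ_s\,ds\le C(1+J)\log(2M),\qquad J:=\Phi(m,0)-\Phi(m,v)+\int_0^t\langle v_s,\eta_s\rangle ds .
\end{equation}
By Lemma \ref{one}, \eqref{mom} and \eqref{near}, the first term of $Q_s$ is at most $CM^2/\sqrt{s(t-s)}$, while $E_s\le CM^2/\sigma^2$ and $\|\eta_s\|\le C\sqrt{M\sigma}$. In the variable $u=s/t$ this gives $Q_s\,ds\le CM^{5/2}(u(1-u))^{-3/4}du$. With $\vartheta=M^{-10}/2$, the times with $\min(u,1-u)\le\vartheta$ therefore contribute at most $C$.

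For the other times we use $Q_s\le CE_s$, which holds because $\|\eta_s\|\le C$. Let $f_i^0$ and $h_i^0$ be the functions that correspond to $v=0$. By the Feynman--Kac formula, the relative entropy of the $i$th bridge with respect to the one with $v=0$ is
\[
J_i=\int_0^t\rho_{i,s}[U_s]ds-\log\frac{k^{m,v}}{k^{m,0}}(0,x_i;t,y_i).
\]
The average of the $J_i$ is $J$. The function $\psi_i=\log(h_i/h_i^0)$ is bounded, tends to zero uniformly as $s\uparrow t$, and satisfies $\frac d{ds}\rho_{i,s}[\psi_i]=\rho_{i,s}[\frac12|\nabla\psi_i|_A^2-U_s]$. So $\frac12\int_0^t\rho_{i,s}[|\nabla\psi_i|_A^2]ds=J_i$. By time reversal, the same identity holds for $\psi_i^*=\log(f_i/f_i^0)$.

Next, (F3) and \eqref{mom} for $v=0$ give $\rho_{i,s}[Z_i^2]\le C(\kappa_i+J_i)$. Lemma \ref{one} for $v=0$ gives $g_i^2\le C(Z_i^2/\sigma^2+|\nabla\psi_i|^2+|\nabla\psi_i^*|^2)$. Therefore $\int_{\vartheta t}^{(1-\vartheta)t}E_s\,ds\le C(1+J)\log(1/\vartheta)$, and \eqref{cost} follows.

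\emph{Step 3: minimisation.} Hoeffding's lemma, applied in the Feynman--Kac formula, shows that for every $v'$
\[
\Phi(m,v')\le\Phi(m,v)+\int_0^t\langle v_s'-v_s,\eta_s\rangle ds+C\Big(\int_0^t\|v_s'-v_s\|ds\Big)^2 .
\]
Suppose that $\Phi(m,v)\le\Phi_M(m)+\varepsilon^2$ with $\varepsilon\le1$. Take $v'=v+\varepsilon(\tilde v-v)$ and minimise over $\tilde v\in\mathcal V_M$. This gives
\[
\int_0^t\langle v_s,\eta_s\rangle ds\le-M\|\eta\|_\infty+C_M\varepsilon .
\]
Moreover $\Phi(m,0)\le C-\frac d2\log t$ by Lemma \ref{one}, and $\Phi(m,v)\ge N^{-1}\log\p-1\ge-C-\frac d2\log t$ by hypothesis. Hence $J\le C+C_M\varepsilon$. We insert these bounds and \eqref{cost} into \eqref{step1}, and let $\varepsilon\to0$. Then \eqref{refined} holds as soon as $C\log(2M)\le M/2$.
\end{proof}

\subsubsection{A two-sided entropy inequality}

Let $B$ be an event with $I_B:=-\log P(B)\le N$. We put
\[
R=P(\,\cdot\,|B),\qquad m_s=\E_R\,\phi_N(\X_s).
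\]
Functions of $(s,\z)$ are evaluated at $(s,\X_s)$ inside expectations. The point of this choice of $m$ is that $\E_R\,\xi=0$. All constants below are uniform in $B$.

\begin{lemma}\label{apriori}
There are $K_1$ and $L_0$, depending on $K$ and the model only, such that $m\in\mathcal M_{L_0}$ and, for $0<s<t$,
\[
\E_Re^{S/C}\le C^N,\qquad\E_R\big[S^2\mathbf 1_{\{S>K_1N\}}\big]\le C,\qquad\|\xi\|\le C\sigma\sqrt{S/N}.
\]
\end{lemma}

\begin{proof}
By Proposition \ref{crude}, the density $FG/\p$ of $P_s$ is at most $C^N\sigma^{-dN}e^{-S/C}$. Since $R\le e^NP$, this gives the first two bounds. The third follows from \eqref{near} and $\E_RS\le CN$.

On $[0,r]$ with $r<t$, the density of $R$ with respect to $\P_\x$ is at most
\[
e^N\sup_\z G(r,\z)/\p\le C^N\big(t/(t-r)\big)^{dN/2}.
\]
By (F4), $\X$ has drift $\bb+\bA\alpha$ under $R$, where $\E_R\int_0^r|\alpha_s|^2ds\le CN(1+\log\frac t{t-r})$. It\^o's formula gives $\|\dot m_s\|^2\le C(1+N^{-1}\E_R|\alpha_s|^2)$. Summing over the intervals on which $2^{-j-1}<1-s/t\le2^{-j}$, we get
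\[
\int_0^t(1-s/t)^{1/2}\|\dot m_s\|^2ds\le C\sum_{j\ge0}2^{-j/2}(j+1)=:L_0^2 .\qedhere
\]
\end{proof}

Now let $v\in\mathcal V_M$ be \emph{arbitrary}. With $\alpha$ as in the last proof, define
\[
H=\sup_{0<s<t}\Ent(R_s|\brho_s),\qquad D=\frac12\E_R\int_0^t|\alpha-\nabla\log\bh|_\bA^2ds,\qquad\mathcal E=\int_0^t\big(|\E_R\Gamma|+|\E_R\Gamma^*|\big)ds .
\]
The bounds stated after \eqref{ends} show that $\Gamma$ and $\Gamma^*$ are integrable on $(0,t)$ under both $R$ and $P$. In particular $\mathcal E<\infty$.

\begin{lemma}\label{key}
We have $\ell+\max(H,D)\le3I_B+\mathcal E$. In particular, $H$ and $D$ are finite.
\end{lemma}

\begin{proof}
For $s<r<t$, It\^o's formula under $R$ gives
\[
\E_Rw(r,\X_r)-\E_Rw(s,\X_s)=\E_R\int_s^r\Big(\tfrac12|\alpha-\nabla\log\bh|_\bA^2-\tfrac12|\alpha-\nabla\log G|_\bA^2-\Gamma\Big).
\]
The bridge $P$ has drift $\bb+\bA\nabla\log G$. So (F4) gives $\frac12\E_R\int_0^r|\alpha-\nabla\log G|_\bA^2\le I_B$. As $r\uparrow t$, $\E_Rw(r,\X_r)\to0$ by \eqref{ends} and Lemma \ref{apriori}. Hence
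\begin{equation}\label{fwd}
\E_Rw(s,\X_s)+\frac12\E_R\int_s^t|\alpha-\nabla\log\bh|_\bA^2\le I_B+\int_s^t\E_R\Gamma .
\end{equation}
At $s=0$ this is the claim for $D$.

Under $P$, the time-reversed process has the space-time generator $g\mapsto F^{-1}(-\partial_r+\bL^*)(Fg)$. It maps $g=\bff/F=e^{-w^*}$ to $\Gamma^*g$. Thus $\exp(-w^*(r,\X_r)-\int_r^s\Gamma^*)$ is a positive local martingale as $r$ decreases from $s$. By \eqref{ends}, $w^*(r,\X_r)\to0$ in probability as $r\downarrow0$. Fatou's lemma gives
\[
\E_P\exp\Big(w^*(s,\X_s)-\int_0^s\Gamma^*\Big)\le1 .
\]
Since $R\le e^{I_B}P$, Jensen's inequality yields
\begin{equation}\label{bwd}
\E_Rw^*(s,\X_s)\le I_B+\int_0^s\E_R\Gamma^* .
\end{equation}
Finally $w+w^*=\ell+\log(dP_s/d\brho_s)$, and $\E_R\log(dP_s/d\brho_s)\ge\Ent(R_s|\brho_s)-I_B$. Adding \eqref{fwd} and \eqref{bwd} proves the claim for $H$.
\end{proof}

It remains to bound $\mathcal E$ in terms of $H$.

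\begin{lemma}\label{conc}
Fix $s$, and let $Y_i:\R^d\to\HH$ satisfy $\|Y_i(z_i)\|\le|x_i|+Z_i^2$. Then $\Sigma=\sum_i(Y_i(z_i)-\rho_{i,s}[Y_i])$ satisfies $\E_R\|\Sigma\|^2\le C_MN(1+H)$.
\end{lemma}

\begin{proof}
Split $Y_i$ according to whether $Z_i^2\le c_i:=|x_i|+C'(M+\kappa_i)$. The first parts are bounded by $2c_i$, and $\sum_ic_i^2\le C_MN$ by the definition of $\mathcal D_K(t)$. The second parts are bounded by $2Z_i^2\mathbf 1_{\{Z_i^2>c_i\}}$. For $C'$ large, \eqref{mom} shows that they have a uniformly bounded exponential moment. Applying (F5) to both centred sums gives
\[
\brho_s\big[\exp\big(\min(\|\Sigma\|^2/N,\|\Sigma\|)/C_M\big)\big]\le C .
\]
By (F3), $\E_R\min(\|\Sigma\|^2/N,\|\Sigma\|)\le C_M(1+H)$. Now $\|\Sigma\|\le C_MS$. So on $\{S\le K_1N\}$ the minimum is at least $\|\Sigma\|^2/(C_MN)$. The complement contributes at most $C_M$ to $\E_R\|\Sigma\|^2$, by Lemma \ref{apriori}.
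\end{proof}

Let $V_s=N\E_R\|\xi\|^2$. A variance is at most the mean square distance to any fixed point. So \eqref{near} and Lemma \ref{conc} give the first of the bounds
\begin{equation}\label{var}
V_s\le C_M\sigma^2(1+H),\qquad\E_R\big[\|\xi\|^2S\big]\le C(V_s+\sigma^2).
\end{equation}
The second follows from Lemma \ref{apriori} by splitting at $S=K_1N$. Since $\E_R\,\xi=0$, the term $Nv_s$ in \eqref{form} does not contribute to the expectation, and we may replace $Y_i$ by $Y_i-\rho_{i,s}[Y_i]$. The Cauchy--Schwarz inequality, Lemma \ref{conc} and \eqref{var} then give
\begin{equation}\label{gam}
|\E_R\Gamma|+|\E_R\Gamma^*|\le C_M\Big(\frac{\sqrt{V_s(1+H)}}{\sigma^2}+\frac1\sigma\Big)\le C_M\frac{1+H}{\sigma}.
\end{equation}
For drift interaction we gain a factor $\sigma$. In both cases Lemma \ref{key} yields
\begin{equation}\label{short}
\ell+H\le3I_B+C_M\,\omega(t)(1+H).
\end{equation}

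For general $t$, consider the interval $\mathcal T=\{s:\sigma_s^2\ge\vartheta\}$, which may be empty. By the last bound in \eqref{gam}, its complement contributes at most $C_M\sqrt\vartheta(1+H)$ to $\mathcal E$. We fix $\vartheta=\vartheta(M)$ so that this is at most $(1+H)/4$. On $\mathcal T$ we use the first bound in \eqref{gam} and Young's inequality. This gives
\begin{equation}\label{long}
\ell+\tfrac12\max(H,D)\le3I_B+C_M+C_M\int_{\mathcal T}V_s\,ds .
\end{equation}

\subsubsection{The upper bound for all times}

\begin{proposition}\label{upper}
For every $M\ge1$ there is an event $B$ with $I_B\le N$ whose path $m$ satisfies
\[
\log\p\le N\Phi_M(m)+C_M\log(2N).
\]
\end{proposition}

\begin{proof}
Let $\varepsilon\in(0,1]$. The map $\phi$ is bounded and sends closed balls to compact sets. So there is an orthogonal projection $\Pi$ of finite rank $r_\varepsilon$ with
\begin{equation}\label{proj}
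\|(1-\Pi)\phi(z)\|\le\varepsilon(1+|z|),\qquad z\in\R^d .
\end{equation}
Choose at most $1+T/\varepsilon^2$ points $s_j\in\mathcal T$ such that the intervals $[s_j,s_j+\varepsilon^2]$ cover $\mathcal T$. Partition the range of $\Pi$ into cubes of side $N^{-1/2}$. Among the events that prescribe the cube containing $\Pi\phi_N(\X_{s_j})$ for each $j$, let $B$ be one of largest probability under $P$. Counting the cubes gives $I_B\le C_\varepsilon\log(2N)$. Suppose for now that $C_\varepsilon\log(2N)\le N$.

Let $v\in\mathcal V_M$ and $s\in\mathcal T\cap[s_j,s_j+\varepsilon^2]$. We decompose
\[
\xi_s=\Pi\xi_{s_j}+(1-\Pi)\xi_{s_j}+(\xi_s-\xi_{s_j}).
\]
All three terms are centred under $R$. The choice of $B$ gives $N\|\Pi\xi_{s_j}\|^2\le r_\varepsilon$. By \eqref{proj}, $\|(1-\Pi)\phi(z_i)\|\le C\varepsilon(|x_i|+Z_i^2)$. So Lemma \ref{conc} gives $N\E_R\|(1-\Pi)\xi_{s_j}\|^2\le C_M\varepsilon^2(1+H)$.

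For the increment, put
\[
Y_i(r,\cdot)=\tfrac12A(\cdot,m_r):\nabla^2\phi+\big(b(\cdot,m_r)+A(\cdot,m_r)\nabla\log h_i\big)\cdot\nabla\phi .
\]
On $\mathcal T$ we have $\|Y_i\|\le C_MZ_i$, and the drift of $\phi_N(\X_r)$ under $R$ equals
\[
\frac1N\sum_iY_i(r,X_r^i)+O_M\big(\|\xi\|\sqrt{S/N}\big)+O\big(|\alpha-\nabla\log\bh|/\sqrt N\big).
\]
We centre the first term under $\brho_r$ and apply Lemma \ref{conc} to it. The second term is bounded by \eqref{var}, and the third by the definition of $D$. The martingale part of the increment has mean square at most $C\varepsilon^2/N$. Hence
\[
N\E_R\|\xi_s-\xi_{s_j}\|^2\le C_M\varepsilon^4(1+H)+C\varepsilon^2D+C\varepsilon^2 .
\]

Altogether $V_s\le3r_\varepsilon+C_M\varepsilon^2(1+H+D)$ on $\mathcal T$, where $C_M$ does not depend on $\varepsilon$. We fix $\varepsilon=\varepsilon(M)$ so small that the terms in $H$ and $D$ are absorbed by the left side of \eqref{long}. Then $\ell\le C_M\log(2N)$ for every $v\in\mathcal V_M$. Since $B$ does not depend on $v$, this is the claim.

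If $C_\varepsilon\log(2N)>N$, then $N\le C_M$. In that case we take for $B$ the whole space and use $V_s\le CN$ in \eqref{long}.
\end{proof}

\subsubsection{Conclusion}

We first show that
\begin{equation}\label{same}
N^{-1}\log\q=\Phi_{L,M}:=\sup_{m\in\mathcal M_L}\Phi_M(m)\qquad\text{whenever }L\ge L_0\text{ and }M\ge M_0(L).
\end{equation}
Repeat each pair $(x_i,y_i)$ exactly $j$ times, and let $\p_j$ be the density of the system of $jN$ particles at these endpoints. This changes neither $K$, nor $\mathcal M_L$, nor $\Phi$. By Propositions \ref{lower} and \ref{upper}, $(jN)^{-1}\log\p_j\to\Phi_{L,M}$ as $j\to\infty$. So all these numbers $\Phi_{L,M}$ have a common value $\Phi_*$. It follows that $N^{-1}\log\q\le\Phi_*$.

Conversely, for each integer $M$, Proposition \ref{upper} with $j$ large provides $m^M\in\mathcal M_{L_0}$ such that $\Phi_M(m^M)\ge\Phi_*-1/M$. By Lemma \ref{apriori}, each $m^M_s$ is the integral of $\phi$ against a probability measure with second moment at most $C$. By \eqref{proj}, these values lie in a compact subset of $\HH$. The paths are equicontinuous by \eqref{holder}, so a subsequence converges uniformly. Its limit $m$ lies in $\mathcal M_{L_0}$ by weak lower semicontinuity. By (F1), $\Phi(m,v)=\lim\Phi(m^M,v)\ge\Phi_*$ for every $v\in\mathcal V$. This proves \eqref{same}.

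Now fix $L=L_0$ and $M=M_0(L_0)$.

\emph{Proof of (ii).} Combine \eqref{same} with Propositions \ref{lower} and \ref{upper}.

\emph{Proof of (i).} Let $B$ be the whole space, so that $R=P$ and $I_B=0$. Choose $t_0$ such that $C_M\omega(t_0)\le1/2$ in \eqref{short}. For $t\le t_0$ we get
\[
\ell+H/2\le C\omega(t)\qquad\text{for every }v\in\mathcal V_M .
\]
Hence $\log\p\le N\Phi_M(m)+C\omega(t)\le\log\q+C\omega(t)$. The lower bound is part of (ii). Now choose $v$ with $N\Phi(m,v)\le N\Phi_M(m)+\omega(t)$. Proposition \ref{lower} gives $\ell\ge-C\omega(t)$, and therefore $|\ell|+H\le C\omega(t)$.

\emph{Proof of (iii).} With the same $B$, \eqref{long} and (ii) give $|\log(\p/\q)|\le C+C\int_0^tV_s\,ds$ on $\mathcal D_K(t)$. Here $V_s/N$ is the conditional variance of $\phi_N(\X_s)$ given $\X_t=\y$. Its mean under $\P_\x$ is at most
\[
u_s:=\E_\x\|\phi_N(\X_s)-\E_\x\phi_N(\X_s)\|^2 .
\]
Let $\widetilde X^i$ solve \eqref{model} with $\mu^N_s(\phi)$ replaced by $\E_\x\phi_N(\X_s)$, and with the same starting points and Brownian motions. These processes are independent. The Lipschitz property of $a$ and $b$ gives $N^{-1}\sum_i\E|X_s^i-\widetilde X_s^i|^2\le C\int_0^su_r\,dr$. Thus $u_s\le C/N+C\int_0^su_r\,dr$, and Gronwall's lemma gives $u_s\le C/N$. \qed

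\subsection{Proof of Proposition \ref{sharp}}

Take $\HH=\R^d$, $a=\mathbb I_d$ and
\[
\phi(z)=\frac{z}{\sqrt{1+|z|^2}},\qquad b(z,m)=-\varepsilon\chi(m)\phi(z).
\]
Here $\chi:\R^d\to[0,1]$ is smooth and radial, with $\chi(m)=0$ for $|m|\le r$ and $\chi(m)=1$ for $|m|\ge2r$. Let $t=1$ and $\x=\y=0$. The number $\Phi_*=N^{-1}\log\q$ does not depend on $N$, and $N^{-1}\log\p\to\Phi_*$.

We first choose the parameters so that $\Phi_*>-\frac d2\log(2\pi)$. By Girsanov's theorem,
\[
\p=(2\pi)^{-dN/2}\,\E\exp\Big(\int_0^1\bb\cdot d\X-\frac12\int_0^1|\bb|^2ds\Big),
\]
where the $X^i$ are now independent Brownian bridges from $0$ to $0$. Shift the first coordinate of each bridge by $\delta\sin(\pi s)$, with $\delta\le1$. This costs relative entropy $N\pi^2\delta^2/4$. The shifted law is invariant under time reversal, so the Stratonovich integral of $\bb$ has mean zero under it. The It\^o integral therefore has mean $-\frac12\E\int_0^1\dv\bb\,ds$. By (F3) and the law of large numbers,
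\[
\Phi_*+\frac d2\log(2\pi)\ge\frac\varepsilon2\int_0^1\chi\big(\E\phi(X_s)\big)\,\E\dv\phi(X_s)\,ds-\frac{\varepsilon^2}2-\frac{\pi^2\delta^2}4,
\]
where $X$ is one shifted bridge. Since $\dv\phi>0$, we have $\E\dv\phi(X_s)\ge c>0$ uniformly in $s$ and $\delta$. Since $\phi$ is odd and $\partial_1\phi_1>0$, we have $\E\phi(X_s)\ne0$ on $[1/3,2/3]$. So for $r$ small in terms of $\delta$, the right side is at least $c\varepsilon/6-\varepsilon^2/2-\pi^2\delta^2/4$. This is positive if we choose first $\varepsilon$ and then $\delta$ small.

By Theorem \ref{main}(ii) it suffices to consider large $N$. Let $M=M_0(L_0)$. By \eqref{same}, we can pick $m\in\mathcal M_{L_0}$ with $N\Phi_M(m)\ge\log\q-1$. Then $\Phi(m,0)>-\frac d2\log(2\pi)$. Hence $|m_s|>r$ for some $s\in(0,1)$, since otherwise $k^{m,0}$ would be the heat kernel. By \eqref{refined} and Theorem \ref{main}(ii), there is $v$ such that
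\[
\mathcal R+\tfrac12MN\|\eta\|_\infty\le\log(\p/\q)+C\le C\log(2N).
\]
In particular $\hat m=\brho_s[\phi_N]$ satisfies $|\hat m|\ge r/2$.

In this model $\nabla w-\beta$ is the difference between the drifts of $P$ and of the product of the one-particle bridges. So Girsanov's theorem gives $\Ent(\brho_s|P_s)\le\mathcal R$. The law $P_s$ is invariant under a common rotation of all particles. Averaging over the rotations of $\hat m$ gives $P_s[\exp(-N|\phi_N-\hat m|^2)]\le CN^{-(d-1)/2}$. On the other hand, $\brho_s[N|\phi_N-\hat m|^2]\le1$. By (F3),
\[
\log(\p/\q)+C\ge\Ent(\brho_s|P_s)\ge\frac{d-1}2\log N-C .
\]
This proves the proposition. \qed

\subsection{Proof of Corollary \ref{lik}}

The set $\mathcal D_K(\Delta_n)$ and the constants of Theorem \ref{main} do not depend on $\theta$. So it suffices to find $K$ such that each pair $(\X_{t_{j-1}},\X_{t_j})$ lies outside $\mathcal D_K(\Delta_n)$ with probability at most $Ce^{-\sqrt N/C}$.

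Fix $r<s$ and a coordinate $l$. The martingale parts of the processes $X^{i,l}$, $i\le N$, are orthogonal, and their brackets on $[r,s]$ are at most $\lambda(s-r)$. By Knight's theorem \cite[Chapter V]{RY},
\[
|X_s^{i,l}-X_r^{i,l}|\le C\sqrt{s-r}\,(1+\gamma_i),
\]
where the $\gamma_i$ are independent copies of the maximal modulus of a Brownian motion on $[0,1]$. We have $\P(\max_i\gamma_i>N^{1/4})\le Ce^{-\sqrt N/C}$. For a small $c>0$, also
\[
\E\exp\big(cN^{-1/2}\gamma_i^4\,\mathbf 1_{\{\gamma_i\le N^{1/4}\}}\big)\le1+cN^{-1/2}\,\E\big[\gamma_i^4e^{c\gamma_i^2}\big]\le e^{C/\sqrt N}.
\]
Markov's inequality gives $\P(\sum_i\gamma_i^4>C'N)\le Ce^{-\sqrt N/C}$ for $C'$ large. Apply this on $[t_{j-1},t_j]$ and on $[0,t_{j-1}]$, and use the same bound for the sub-Gaussian initial positions. The required $K$ follows. \qed

\end{document}
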